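\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}

\newcommand{\barF}{\overline{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\eop}{\hfill$\square$}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}

\numberwithin{equation}{section}

\begin{document}

\title[A Convergent Expansion of the Mean Residual Life]{A Convergent
Expansion of the Mean Residual Life for Smooth Totally Positive
Lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\sc Abstract.}
We study an alternating series for the mean residual life whose terms
depend only on the failure rate and its derivatives at the current age
$t$. It is a form of Wynn's confluent $\e$-algorithm. For every
lifetime that is a sum of infinitely many independent exponential
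variables, with rates $\la_1\le\la_2\le\cdots$, we prove that
consecutive partial sums enclose the mean residual life at every
$t>0$, and that the error after $n$ terms is
$\exp\{-(t+o(1))\la_{n+1}\}$. For these lifetimes the expansions of
Chaubey and Sen and of Bradley and Gupta diverge at every age.
Conversely, if the failure rate vanishes to infinite order at the
origin, and the recursion defining the series never divides by zero at
a positive age, then the lifetime is such a sum, so that convergence
is automatic.

\section{Introduction and Background}\label{sect:Intro}

A component with lifetime $X$ that is still working at age $t$ has
mean residual life $m(t)=E(X-t\mid X>t)$. We assume throughout that
the survival function $\barF$ is positive and infinitely
differentiable on $(0,\infty)$, with $\barF(0+)=1$. Write
$f=-\barF\,'$ for the density, $r=f/\barF$ for the failure rate,
$R=-\log\barF$ for its integral, and $D$ for differentiation. Then
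\begin{equation}
   m(t)=\frac{G(t)}{\barF(t)},\qquad G(t)=\int_t^\infty\barF(x)\,dx.
\label{MRL}
\end{equation}
Thus $m(t)$ involves the failure rate at all later ages. One would
like to compute it from $r$ and its derivatives at the single age $t$.

Calabria and Pulcini (1987) considered the approximation
$m\approx1/r$, and Chaubey and Sen (1999) refined it. Bradley and
Gupta (2003) wrote out the full series that Chaubey and Sen had begun,
and introduced a second one. The two series are
\begin{equation}
   \sum_{k\ge0}c_kr^{-k-1}\qquad\mbox{and}\qquad
   \sum_{k\ge0}(sD)^ks,
\label{old}
\end{equation}
where $s=1/r$ and $c_k(t)$ is the $k$th derivative of
$e^{r(t)x}\barF(t+x)/\barF(t)$ at $x=0$. Bradley and Gupta gave
conditions for the second to be an asymptotic expansion of $m$, and
suggested that their class of distributions might be the largest that
terms of this kind can handle. These results, like the expansion of
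Gupta and Bradley (2003), concern $t\to\infty$. At a fixed age there
are inequalities of low order, such as $m\le1/r$ for increasing $r$,
and $m\ge1/(r+r'/r)$ for convex $s$ (Goldstein and Wachter (2026)).

In this paper the age is fixed and the number of terms tends to
infinity. Put $\rho_0=r$, $\sigma_{-1}=0$, and
\begin{equation}
   \sigma_n=\sigma_{n-1}+\frac{\rho_n'}{\rho_n},\qquad
   \rho_{n+1}=\rho_n-\frac{\sigma_n'}{\sigma_n},\qquad n\ge0.
\label{rec}
\end{equation}
We say that {\em the expansion exists} if none of the functions
$\rho_n,\sigma_n$ $(n\ge0)$ has a zero in $(0,\infty)$. Its terms and
partial sums are
\begin{equation}
   u_n=\frac{\sigma_0\cdots\sigma_{n-1}}{\rho_0\cdots\rho_n},\qquad
   m_n=\sum_{k=0}^{n-1}(-1)^ku_k.
\label{terms}
\end{equation}
The term $u_n$ is a rational function of $r,r',\dots,r^{(2n)}$, the
same for all distributions. The series begins
\[
   \frac1r-\frac{(r')^2}{r\big(r^2r'+(r')^2-rr''\big)}+\cdots.
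\]

The algorithm is classical. The products $\barF m_n$ are the
approximations to $G$ given by the confluent $\e$-algorithm of Wynn
(1960), and by the confluent $G$-transformation of Gray, Atchison and
McWilliams (1971); see Gray and Wang (1991) for statistical uses. Up
to signs, (\ref{rec}) is the lattice of Kac and van Moerbeke (1975), a
relative of the continuous quotient-difference scheme of Rutishauser
(1954). Convergence as $n\to\infty$ is the difficult question. Apart
from explicitly solvable examples, the results known to us rest on
Stieltjes' theory of positive measures, the basic case being that of a
completely monotone integrand (see Brezinski (1971)). That case
consists of mixtures of exponential distributions, which improve with
age.

We treat a basic class of lifetimes that wear out. Call $X$ a {\em
P\'olya lifetime} if it is distributed as
\begin{equation}
   \sum_{j=1}^\infty\frac{Z_j}{\la_j},\qquad
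   0<\la_1\le\la_2\le\cdots,\qquad
   \sum_{j=1}^\infty\frac1{\la_j}<\infty,
\label{polya}
\end{equation}
with independent standard exponential variables $Z_j$. By a theorem of
Schoenberg (1951), these are exactly the distributions with support
$[0,\infty)$ whose density is infinitely differentiable on the whole
line and gives a totally positive kernel $f(x-y)$. They include the
time that a one-dimensional diffusion, started at a reflecting or
entrance boundary, takes to reach a given level (Kent (1980)). When
the rates are distinct, the coefficients of the exponentials
$e^{-\la_jt}$ in $\barF$ alternate in sign, so Stieltjes' theory does
not apply. The nearest precedent known to us is the theorem of Arms
and Edrei (1970) on Pad\'e tables of totally positive sequences, which
does not cover data consisting of derivatives at a point.

We first give a remainder formula (\S\ref{sect:Bounds}). Our main
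result (\S\ref{sect:Conv}) is that, for every P\'olya lifetime and
every $t>0$, the partial sums lie alternately below and above $m(t)$,
and
\[
   |m(t)-m_n(t)|=\exp\{-(t+o(1))\la_{n+1}\},\qquad n\to\infty.
\]
No separation or regularity of the rates is needed. Both series
in~(\ref{old}) diverge at every age for every such lifetime. We then
show (\S\ref{sect:Converse}) that, among failure rates vanishing to
infinite order at the origin, the expansion exists only for P\'olya
lifetimes. Finally (\S\ref{sect:Uniform}), for P\'olya lifetimes and
ages beyond the mean, we bound $\barF|m-m_n|$ in terms of the mean and
variance alone.

\section{Alternating Bounds}\label{sect:Bounds}

It is convenient to put
\[
   \e_n=\barF\sigma_0\cdots\sigma_{n-1},\qquad
   w_n=\frac{\e_n}{\rho_0\cdots\rho_{n-1}},\qquad
   \delta_n=\barF u_n.
\]
Summing the equations~(\ref{rec}) gives
\begin{equation}
   \e_n'=-\rho_n\e_n,\qquad
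   (\rho_0\cdots\rho_n)'=\sigma_n\,\rho_0\cdots\rho_n,
\label{logder}
\end{equation}
and hence
\begin{equation}
   \delta_n'=-(\rho_n+\sigma_n)\delta_n=-w_n-w_{n+1}.
\label{delta}
\end{equation}
Our first result needs no assumption on the form of the distribution.

\begin{Thm}\label{Thm:Enclose}
Suppose that $\rho_0,\sigma_0,\dots,\rho_n,\sigma_n$ are positive on
$[t_0,\infty)$, where $t_0>0$. Then for $t\ge t_0$ and
$0\le k\le n+1$,
\begin{equation}
   \barF(t)\big(m(t)-m_k(t)\big)=(-1)^k\int_t^\infty w_k(x)\,dx.
\label{rem}
\end{equation}
In particular, $m(t)$ lies strictly between $m_n(t)$ and $m_{n+1}(t)$.
\end{Thm}

\noindent{\bf Proof.} Since $r$ is positive and increasing, $m$ is
finite, and the case $k=0$ is~(\ref{MRL}). The other cases follow by
integrating~(\ref{delta}), provided that $\delta_k(t)\to0$ as
$t\to\infty$ for $k\le n$. As $\rho_0\cdots\rho_k$ increases, it
suffices to show that the decreasing function $\e_k$ tends to zero.
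This is clear for $k=0$.

Let $k\ge1$, and suppose that $\e_k$ has a positive limit. We argue as
in Borel's growth lemma. The function
\[
   Y(t)=1+\int_{t_0}^t\sum_{i<k}(\rho_i+\sigma_i)\,dx
\]
tends to infinity, because $\rho_0=r$ is not integrable. Since
$Y'/Y^2$ is integrable, there are arbitrarily large $t$ with
$Y'(t)\le Y(t)^2$. At such $t$ we have $\rho_i,\sigma_i\le Y^2$ for
all $i<k$, so~(\ref{logder}) gives
\begin{align*}
   \int_{t_0}^t\sigma_i\,dx&=\log(\rho_0\cdots\rho_i)+O(1)
      \le2k\log Y+O(1),\\
   \int_{t_0}^t\rho_i\,dx&=\log(\sigma_i\cdots\sigma_{k-1})-\log\e_k+O(1)
      \le2k\log Y+O(1).
\end{align*}
Thus $Y\le4k^2\log Y+O(1)$ for arbitrarily large values of $Y$, which
is impossible. \eop

\medskip
Enclosure does not imply convergence. For the Gompertz failure rate
$r(t)=e^t$ one finds $\rho_n=e^t$ and $\sigma_n=n+1$.
Theorem~\ref{Thm:Enclose} then applies for every $n$, yet
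$u_n=n!\,e^{-(n+1)t}$ tends to infinity at every age.

The next two lemmas belong to the standard algebra of the algorithm.
We prove them in order to fix the signs. For a smooth function $g$,
let $H_0[g]=1$ and
\[
   H_n[g]=(-1)^{n(n-1)/2}\det\big(g^{(i+j)}\big)_{0\le i,j<n},
\]
and abbreviate $A_n=H_n[\barF]$, $B_n=H_n[f]$.

\begin{Lem}\label{Lem:Det}
The expansion exists if and only if no $A_n$ or $B_n$ has a zero in
$(0,\infty)$. In that case
\begin{equation}
   \rho_n=\frac{A_nB_{n+1}}{A_{n+1}B_n},\qquad
   \sigma_n=\frac{A_{n+2}B_n}{A_{n+1}B_{n+1}},
\label{rhosigma}
\end{equation}
so that $\rho_0\cdots\rho_{n-1}=B_n/A_n$ and $\e_n=A_{n+1}/B_n$.
Moreover, for $n\ge1$,
\begin{equation}
   -\frac{B_n'}{B_n}=\sum_{k<n}(\rho_k-\sigma_k),\qquad
   -(\log|B_n|)''=\frac{B_{n-1}B_{n+1}}{B_n^2}.
\label{toda}
\end{equation}
\end{Lem}

\noindent{\bf Proof.} For a list of functions $\mathbf g$, Jacobi's
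identity for Wronskians reads
\[
   \mathrm{Wr}\big(\mathrm{Wr}(\mathbf g,v),\mathrm{Wr}(\mathbf g,w)\big)
   =\mathrm{Wr}(\mathbf g)\,\mathrm{Wr}(\mathbf g,v,w).
\]
Take first $\mathbf g=(\barF,\dots,D^{n-1}\barF)$, $v=D^n\barF$,
$w=1$, and then $\mathbf g=(D\barF,\dots,D^n\barF)$, $v=\barF$,
$w=D^{n+1}\barF$. We obtain
\begin{align*}
   A_{n+1}B_n'-A_{n+1}'B_n&=A_nB_{n+1},\\
   A_{n+1}B_{n+1}'-A_{n+1}'B_{n+1}&=A_{n+2}B_n.
\end{align*}
So the two quotients in~(\ref{rhosigma}) are the logarithmic
derivatives of $B_n/A_{n+1}$ and $B_{n+1}/A_{n+1}$. They therefore
satisfy~(\ref{rec}) for as long as none of the preceding ones has a
zero. Induction gives the first assertion and~(\ref{rhosigma}).
Subtracting the logarithmic derivatives and summing gives the first
formula in~(\ref{toda}). By~(\ref{rec}), the derivative of that sum
telescopes to $\sigma_{n-1}\rho_n$, which gives the second. \eop

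\medskip
When the expansion exists, we attach to each age $t$ the monic
polynomials given by $P_0=Q_0=1$ and
\begin{equation}
   P_{n+1}(z)=zQ_n(z)+\rho_n(t)P_n(z),\qquad
   Q_{n+1}(z)=P_{n+1}(z)-\sigma_n(t)Q_n(z).
\label{PQ}
\end{equation}
In $P_n(D)$ and $Q_n(D)$ the coefficients are held fixed. Note that
$P_n(0)=\rho_0(t)\cdots\rho_{n-1}(t)$.

\begin{Lem}\label{Lem:Poly}
Suppose that the expansion exists and that $X$ has finite mean. Then
$P_n(D)\barF$ and $Q_n(D)f$ have zeros of order $n$ at $t$, where
their $n$th derivatives are $(-1)^nA_{n+1}/A_n$ and
$(-1)^nB_{n+1}/B_n$. For every polynomial $V$ of degree at most $n$
with $V(0)=1$,
\begin{equation}
   \barF(t)\big(m(t)-m_n(t)\big)=\frac{P_n(D)V(D)G(t)}{P_n(0)}.
\label{err}
\end{equation}
\end{Lem}

\noindent{\bf Proof.} If $W$ is monic of degree $n$ and $W(D)g$
vanishes to order $n$ at $t$, an operation on the last column of
$H_{n+1}[g]$ shows that
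\[
   H_{n+1}[g](t)=(-1)^nH_n[g](t)\,D^nW(D)g(t).
\]
Assume the first assertion for $n$. Then
$P_{n+1}(D)\barF=-Q_n(D)f+\rho_n(t)P_n(D)\barF$ vanishes to order $n$
at $t$, and its $n$th derivative there is zero by~(\ref{rhosigma}).
The same then follows for
$Q_{n+1}(D)f=-DP_{n+1}(D)\barF-\sigma_n(t)Q_n(D)f$. This completes the
induction.

The second equation in~(\ref{PQ}) now gives
$Q_n(D)\barF(t)=(-1)^n\e_n(t)$, and the first gives
\[
   \frac{P_{n+1}(D)G(t)}{P_{n+1}(0)}
   =\frac{P_n(D)G(t)}{P_n(0)}-(-1)^n\delta_n(t).
\]
This proves~(\ref{err}) for $V=1$. In general, $(V(D)-1)G$ is a linear
combination of $\barF,\dots,D^{n-1}\barF$, and $P_n(D)$ sends each of
these to a function that vanishes at $t$. \eop

\section{Convergence}\label{sect:Conv}

Let $X$ be the P\'olya lifetime~(\ref{polya}), and put
\[
   X_n=\sum_{j>n}\frac{Z_j}{\la_j},\qquad T_n=EX_n,\qquad
   \La_n=\la_1\cdots\la_n.
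\]
The characteristic function of $X_n$ decays faster than any power.
Hence its density $f_n$ is smooth on the whole line, and all its
derivatives vanish at the origin and at infinity. Since $X_{n+1}$
takes arbitrarily small values with positive probability, the function
\begin{equation}
   e^{\la_{n+1}x}f_n(x)=\la_{n+1}\int_0^xe^{\la_{n+1}y}f_{n+1}(y)\,dy
\label{fn}
\end{equation}
is positive and nondecreasing for $x>0$.

With $V(z)=\prod_{j\le n}(1+z/\la_j)$, the operator $V(D)$
in~(\ref{err}) removes the $n$ slowest stages of $X$. What remains is
very small at any fixed positive age. The difficulty is to control
$P_n$, and above all to keep $P_n(0)$ away from zero. We do this by
means of a comparison with $f_n$.

Write $\Delta(x_1,\dots,x_n)=\prod_{i<j}(x_i-x_j)$. Let $\Phi_0=1$ and
\begin{equation}
   \Phi_n(x_1,\dots,x_n)=
   \frac{\det\big(f^{(k-1)}(x_i)\big)_{1\le i,k\le n}}
        {\Delta(x_1,\dots,x_n)}.
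\label{Phi}
\end{equation}
Up to sign this is a determinant of divided differences. It therefore
extends to a smooth symmetric function, and
$\Phi_n(t,\dots,t)=B_n(t)/\prod_{k<n}k!$. If
$\Phi_n(x_1,\dots,x_n)\ne0$, there is exactly one monic polynomial $W$
of degree $n$ such that $W(D)f$ vanishes at $x_1,\dots,x_n$, with
multiplicities counted. By Cramer's rule,
\begin{equation}
   W(D)f(x)=\frac{\Phi_{n+1}(x_1,\dots,x_n,x)}{\Phi_n(x_1,\dots,x_n)}
   \prod_{i=1}^n(x_i-x).
\label{cramer}
\end{equation}

\begin{Lem}\label{Lem:Key}
Let $X$ be a P\'olya lifetime, and let $x_1,\dots,x_n$ be positive
numbers, not necessarily distinct. Then $\Phi_n(x_1,\dots,x_n)>0$, and
the polynomial $W$ just described satisfies
\begin{equation}
   W(D)f(x)=\La_nf_n(x)\Psi(x)\prod_{i=1}^n\Big(1-\frac x{x_i}\Big),
   \qquad x>0,
\label{key}
\end{equation}
where $\Psi$ is nondecreasing and $\Psi\ge1$.
\end{Lem}

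The proof uses two known results. The first is the formula of
Harish-Chandra (1957) and Itzykson and Zuber (1980). If $J$ is
diagonal with distinct entries $\la_1,\dots,\la_N$, and
$v_1,\dots,v_N$ are the columns of a Haar distributed unitary matrix,
then
\begin{equation}
   E\exp\Big\{-\sum_{i=1}^Nx_i\,v_i^*Jv_i\Big\}
   =c\,\frac{\det\big(e^{-\la_jx_i}\big)}{\Delta(x_1,\dots,x_N)},
\label{HCIZ}
\end{equation}
where $c\ne0$ does not depend on the $x_i$. For the connection between
such integrals and totally positive densities, see Olshanski and
Vershik (1996) and Belton et al.\ (2022). The second is that the
likelihood ratio order is preserved under sums of independent
variables with log-concave densities (Shaked and Shanthikumar (2007),
Theorem~1.C.9).

\medskip
\noindent{\bf Proof.} In view of~(\ref{cramer}), the function to be
studied is
\[
   \Psi(x)=\frac{x_1\cdots x_n\,\Phi_{n+1}(x_1,\dots,x_n,x)}
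                {\La_nf_n(x)\,\Phi_n(x_1,\dots,x_n)}.
\]
We first replace~(\ref{polya}) by a sum of $N>n$ terms with distinct
rates. For $x>0$, the density $f$ is then a linear combination of the
functions $e^{-\la_jx}$ with nonzero coefficients. Hence the
determinant in~(\ref{HCIZ}) is a nonzero constant multiple of
$\det(f^{(k-1)}(x_i))_{i,k\le N}$. Also $f^{(k)}(0+)=0$ for $k<N-1$,
and $f^{(N-1)}(0+)=\La_N$.

Let $x_{n+1},\dots,x_N$ tend to zero in~(\ref{HCIZ}). Up to a constant
factor, the denominator is replaced by
$\Delta(x_1,\dots,x_n)(x_1\cdots x_n)^{N-n}$, and the last $N-n$ rows
by $(f^{(k-1+l)}(0+))_{k\le N}$, $0\le l<N-n$. These rows vanish in
the first $n$ columns. Therefore
\begin{equation}
   \Phi_n(x_1,\dots,x_n)=C_n(x_1\cdots x_n)^{N-n}\,
   E\exp\Big\{-\sum_{i=1}^nx_i\,v_i^*Jv_i\Big\}
\label{orbit}
\end{equation}
with a constant $C_n\ne0$. The same holds with $n+1$ in place of $n$.

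Given $v_1,\dots,v_n$, the vector $v_{n+1}$ is uniform on the unit
sphere of their orthogonal complement. Let
$\nu_1\le\dots\le\nu_{N-n}$ be the eigenvalues of the compression of
$J$ to that subspace. By Cauchy's interlacing theorem,
$0<\nu_j\le\la_{n+j}$. The squared moduli of the coordinates of
$v_{n+1}$ in a basis of eigenvectors are uniform on the simplex. Thus
\[
   x^{N-n-1}E\big(\exp\{-x\,v_{n+1}^*Jv_{n+1}\}\mid v_1,\dots,v_n\big)
\]
is a positive multiple of the density of $\sum_jZ_j/\nu_j$. By the
result on the likelihood ratio order, its ratio to $f_n(x)$ is
nondecreasing. It follows from~(\ref{orbit}) that $\Psi$ is a constant
multiple of a positive nondecreasing function. As $x\downarrow0$,
\[
   W(D)f(x)\sim f^{(n)}(x)\sim\frac{\La_Nx^{N-n-1}}{(N-n-1)!}
   \sim\La_nf_n(x),
\]
so $\Psi(0+)=1$. Hence $\Psi$ is nondecreasing and at least $1$. By
induction on $n$ we get $\Phi_n>0$ and
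\begin{equation}
   x_1\cdots x_n\,\Phi_{n+1}(x_1,\dots,x_n,x)
   \ge\La_nf_n(x)\,\Phi_n(x_1,\dots,x_n).
\label{step}
\end{equation}

Now approximate~(\ref{polya}) by sums of $N$ terms with strictly
increasing rates, the $j$th lying in $[\la_j,(1+1/N)\la_j]$. The
characteristic functions converge. For each $k$, those with $N\ge k$
are dominated by $\prod_{j\le k}|1-iy/(2\la_j)|^{-1}$. By Fourier
inversion, $f$, $f_n$ and each of their derivatives are uniform limits
of their approximations. So the functions $\Phi_n$ converge,
and~(\ref{step}) persists. Since $f_n>0$ on $(0,\infty)$, induction
again gives $\Phi_n>0$. Finally, $\Psi$ is a pointwise limit of
nondecreasing functions that are at least $1$. \eop

\begin{Lem}\label{Lem:Est}
For a P\'olya lifetime, the expansion exists and all
$\rho_n,\sigma_n$ $(n\ge0)$ are positive on $(0,\infty)$. For $t>0$
and $n\ge1$,
\begin{gather}
   \La_n(1-T_n/t)_+^n\le\rho_0(t)\cdots\rho_{n-1}(t)\le\la_n^n,
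      \label{estA}\\
   \e_n(t)\ge\La_n\,n!\,(\la_{n+1}t)^{-n}e^{-\la_{n+1}t},
      \label{estB}\\
   \sum_{k<n}\big(\rho_k(t)-\sigma_k(t)\big)\le n\la_n.
      \label{estC}
\end{gather}
\end{Lem}

\noindent{\bf Proof.} Let $n\ge0$, and take $x_1=\dots=x_n=t$ in
Lemma~\ref{Lem:Key}. Then $B_n(t)>0$, and $W(D)f(x)=(t-x)^n\psi(x)$,
where
\[
   \psi(x)=\frac{\Phi_{n+1}(t,\dots,t,x)}{\Phi_n(t,\dots,t)}
          =\La_nt^{-n}f_n(x)\Psi(x).
\]
Here $n!\,\psi(t)=B_{n+1}(t)/B_n(t)$, and $e^{\la_{n+1}x}\psi(x)$ is
nondecreasing by~(\ref{fn}). In the determinant $A_{n+1}(t)$, combine
the columns according to the coefficients of $W$. The last column
becomes $(W(D)\barF(t),0,\dots,0)$, and expansion along it gives
\begin{equation}
   \frac{A_{n+1}(t)}{B_n(t)}=(-1)^nW(D)\barF(t)
   =\int_t^\infty(x-t)^n\psi(x)\,dx>0.
\label{epsint}
\end{equation}
Existence and positivity now follow from Lemma~\ref{Lem:Det}, which
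also identifies~(\ref{epsint}) with $\e_n(t)$.

Since $\Psi\ge1$, the integral in~(\ref{epsint}) is at least
$\La_nt^{-n}E(X_n-t)_+^n$. Replacing $X_n$ by the smaller variable
$Z_{n+1}/\la_{n+1}$ gives~(\ref{estB}). Since
$\psi(x)\ge\psi(t)e^{-\la_{n+1}(x-t)}$ for $x\ge t$, the integral is
also at least $n!\,\psi(t)/\la_{n+1}^{n+1}$. Thus
$B_{n+1}/A_{n+1}\le\la_{n+1}^{n+1}$, which is the upper bound
in~(\ref{estA}). By the symmetry of $\Phi_{n+1}$,
\[
   \frac{B_{n+1}'(t)}{B_{n+1}(t)}=(n+1)\frac{\psi'(t)}{\psi(t)}
   \ge-(n+1)\la_{n+1},
\]
and~(\ref{estC}) follows from~(\ref{toda}).

It remains to prove the lower bound in~(\ref{estA}). Let $n\ge1$. The
function $g=P_n(D)\barF$ equals $P_n(0)$ at the origin, has a zero of
order $n$ at $t$, and tends to zero at infinity. Hence $-g'=P_n(D)f$
has a zero of order $n-1$ at $t$ and, by Rolle's theorem, a further
zero $y>t$. Lemma~\ref{Lem:Key}, applied to the points $t,\dots,t,y$,
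gives
\[
   P_n(0)=\int_0^tP_n(D)f(x)\,dx
   \ge\La_n\int_0^t\Big(1-\frac xt\Big)^nf_n(x)\,dx
   =\La_nE(1-X_n/t)_+^n.
\]
Jensen's inequality completes the proof. \eop

\begin{Thm}\label{Thm:Main}
Let $X$ be a P\'olya lifetime with rates $\la_1\le\la_2\le\cdots$ and
mean residual life $m$, and let $m_n$ be the partial
sums~\textup{(\ref{terms})}. Then for every $t>0$ we have
$m_n(t)<m(t)$ for even $n$ and $m_n(t)>m(t)$ for odd $n$, and
\[
   \lim_{n\to\infty}\frac{\log|m(t)-m_n(t)|}{\la_{n+1}}=-t.
\]
In particular,
\[
   m(t)=\sum_{n=0}^\infty(-1)^n
   \frac{\sigma_0(t)\cdots\sigma_{n-1}(t)}{\rho_0(t)\cdots\rho_n(t)},
   \qquad t>0.
\]
\end{Thm}

\noindent{\bf Proof.} The inequalities follow from
Theorem~\ref{Thm:Enclose} and Lemma~\ref{Lem:Est}. Put
$e_n=\barF|m-m_n|$, which by~(\ref{rem}) is a decreasing function of
age. Write $\la=\la_{n+1}$. Since the sequence $1/\la_j$ is monotone
and summable,
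\begin{equation}
   n=o(\la),\qquad 1\le\la^n/\La_n=e^{o(\la)}.
\label{small}
\end{equation}
For the second relation, note that $\la^{-1}\log(\la^n/\La_n)$ is at
most $\sum_j\la^{-1}\log(1+\la/\la_j)$, a series whose terms tend to
zero and are dominated by $1/\la_j$.

We begin with the lower bound. By~(\ref{logder}), $w_n$ is decreasing.
With $y=t+1/\la$, the relations (\ref{rem}), (\ref{estA})
and~(\ref{estB}) give
\[
   e_n(t)\ge\frac{w_n(y)}\la
   \ge\frac1\la\cdot\frac{\La_n}{\la^n}
      \Big(\frac n{e\la y}\Big)^ne^{-\la y}
   =e^{-\la t+o(\la)}.
\]
Here we used~(\ref{small}) and its consequence $n\log(\la/n)=o(\la)$.

For the upper bound, fix $0<\eta<1$ and put $t_1=(1-\eta)t$. We first
find an age in $[t_1,t]$ at which $P_n$ is under control. By
(\ref{logder}), (\ref{estA}) and~(\ref{small}), as $k\to\infty$,
\[
   \int_{t_1}^t\sigma_k(y)\,dy
   \le\log\frac{\la_{k+1}^{k+1}}{\La_{k+1}(1-T_{k+1}/t_1)^{k+1}}
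   =o(\la_{k+1}).
\]
The integral of $\sum_{k<n}\sigma_k$ over $[t_1,t]$ is therefore
$o(n\la)$. So for large $n$ there is an $x\in[t_1,t]$, depending on
$n$, with $\sum_{k<n}\sigma_k(x)\le n\la/2$. By~(\ref{estC}),
$\sum_{k<n}(\rho_k(x)+\sigma_k(x))\le2n\la$. Let $P_n$ be the
polynomial attached to the age $x$. From~(\ref{PQ}) and the inequality
between the arithmetic and geometric means,
\begin{equation}
   |P_n(z)|\le\prod_{k<n}\big(|z|+\rho_k(x)+\sigma_k(x)\big)
   \le(|z|+2\la)^n.
\label{Pbound}
\end{equation}
Also $P_n(0)\ge2^{-n}\La_n$ for large $n$, by~(\ref{estA}).

Next take $V(z)=\prod_{j\le n}(1+z/\la_j)$ in~(\ref{err}).
By~(\ref{fn}) we have $V(D)f=f_n$, so $V(D)G=G_n$, where
$G_n(y)=E(X_n-y)_+$. Put $\theta=(1-\eta)\la$ and
$M(z)=\prod_{j>n}(1-z/\la_j)^{-1}$. Laplace inversion gives
\begin{equation}
   G_n(y)=\frac1{2\pi i}\int_{\theta-i\infty}^{\theta+i\infty}
   e^{-zy}M(z)\,\frac{dz}{z^2}.
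\label{inv}
\end{equation}
Since $\la_j-\theta\ge\eta\la_j$ for $j>n$, we have
$M(\theta)\le\exp(\la T_n/\eta)=e^{o(\la)}$. Moreover,
\[
   \frac{M(z)}{M(\theta)}=\prod_{j>n}\frac1{1-\zeta_j},\qquad
   \zeta_j=\frac{z-\theta}{\la_j-\theta}.
\]
If $0\le a=\RE\zeta\le|\IM\zeta|$, then
$|1-\zeta|\ge\max(1-a,a)\ge e^{-2a}$. Hence in the two sectors
$0\le\RE(z-\theta)\le|\IM z|$,
\begin{equation}
   |e^{-zy}M(z)|\le M(\theta)e^{-\theta y}
   \exp\{-(y-2T_n/\eta)\RE(z-\theta)\}.
\label{sector}
\end{equation}
For $y>2T_n/\eta$ we may therefore move the contour in~(\ref{inv}) to
the rays $z=\theta+(1\pm i)v$, $v\ge0$, and then differentiate under
the integral sign. For large $n$ we have $x-2T_n/\eta\ge t_1/2$, and
(\ref{Pbound}) and~(\ref{sector}) give
\[
   |P_n(D)G_n(x)|\le\frac{M(\theta)e^{-\theta x}}{\theta^2}
   \int_0^\infty(3\la+2v)^ne^{-vt_1/2}\,dv.
\]
Since $(3\la+2v)^n\le(3\la)^ne^{nv/\la}$ and $n/\la\to0$, the integral
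is $O((3\la)^n)$. Dividing by $P_n(0)$ and using~(\ref{small}), we
obtain
\[
   e_n(t)\le e_n(x)\le\frac{(6\la)^n}{\La_n}\,e^{-\theta t_1+o(\la)}
   =\exp\{-(1-\eta)^2\la t+o(\la)\}.
\]
As $\eta$ is arbitrary, the theorem follows. \eop

\medskip
The earlier expansions behave quite differently on this class.

\begin{Thm}\label{Thm:Diverge}
For a P\'olya lifetime, both series in~\textup{(\ref{old})} have
unbounded terms at every age $t>0$.
\end{Thm}

\noindent{\bf Proof.} The integral~(\ref{inv}), taken along the two
rays, is analytic in the region $\RE y-|\IM y|>2T_n/\eta$. Since
$V(D)G=G_n$ and $T_n\to0$, it follows that $G$ and $\barF$ are real
analytic on $(0,\infty)$. So is $R^{-1}$, because $r>0$.

If the terms of the first series were bounded at some age, $\barF$
would agree on $(0,\infty)$ with an entire function. All derivatives
of that function would vanish at the origin, making $\barF$ constant.
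For the second series, observe that $(sD)^ks(t)$ is the derivative of
order $k+1$ of $R^{-1}$ at $R(t)$. If these numbers were bounded,
$R^{-1}$ would agree on $(0,\infty)$ with an entire function. Then $s$
would be bounded near the origin, contrary to $r(0+)=0$. \eop

\medskip
For an example, let wear follow a standard Brownian motion that starts
at zero and is reflected there, and let failure occur at level $L$.
Then $Ee^{-pX}=1/\cosh(L\sqrt{2p})$, so that
$\la_j=(2j-1)^2\pi^2/(8L^2)$. At every positive age the
series~(\ref{old}) diverge, whereas
\[
   |m(t)-m_n(t)|=\exp\Big\{-(1+o(1))\frac{\pi^2n^2t}{2L^2}\Big\}.
\]
The rates are not needed to compute $m_n(t)$, nor to certify its
accuracy, since $|m(t)-m_n(t)|<u_n(t)$.

\section{A Converse}\label{sect:Converse}

The failure rate of a P\'olya lifetime vanishes to infinite order at
the origin. Among failure rates with this property,
Theorem~\ref{Thm:Main} already covers every case in which the
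expansion exists.

\begin{Thm}\label{Thm:Converse}
Suppose that $r^{(k)}(0+)=0$ for every $k\ge0$. Then the expansion
exists if and only if $X$ is a P\'olya lifetime.
\end{Thm}

\noindent{\bf Proof.} One direction is Lemma~\ref{Lem:Est}. Suppose
that the expansion exists. The density $f$, extended by zero, is
smooth on the whole line. So for $n\ge1$ the function $\log|B_n|$
tends to $-\infty$ at the origin, and it cannot be convex on
$(0,\infty)$. By~(\ref{toda}) its second derivative has no zero.
That derivative is therefore negative, and $B_{n-1}B_{n+1}>0$. Since
$B_0=1$ and $B_1=f>0$, every $B_n$ is positive on $(0,\infty)$.

Thus none of the Wronskians of $f,f',\dots,f^{(n-1)}$ vanishes there.
By the theorem of P\'olya (1922), every nontrivial linear combination
of these $n$ functions has at most $n-1$ zeros in $(0,\infty)$, with
multiplicities counted. Consequently the function $\Phi_n$
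of~(\ref{Phi}) has no zero in $(0,\infty)^n$. It is positive on the
diagonal, and hence throughout that set. It vanishes if some
$x_i\le0$. The bound on zeros also shows that each $f^{(k)}$ is
ultimately monotone. Since $f$ is integrable, it follows by induction
that each $f^{(k)}$ tends to zero at infinity and is bounded.

Let $\varphi$ be a centred normal density, and put $g=\varphi*f$. Then
\[
   g^{(i+j)}(x)=\int\varphi^{(i)}(x-y)f^{(j)}(y)\,dy.
\]
The determinant $\det(\varphi^{(i-1)}(x-y_l))_{i,l\le n}$ is a
positive constant multiple of
$(-1)^{n(n-1)/2}\Delta(y)\prod_l\varphi(x-y_l)$. The composition
formula for determinants therefore gives, with a constant $C>0$,
\[
   H_n[g](x)=C\int_{\mathbb R^n}\Delta(y)^2\,\Phi_n(y)
   \prod_{l=1}^n\varphi(x-y_l)\,dy>0
\]
for all real $x$. Now
$H_n[g](x-y)=\det(\partial_x^i\partial_y^jg(x-y))_{0\le i,j<n}$, and a
kernel for which all these determinants are positive is totally
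positive (Karlin (1968), Chapter~2). Letting the variance of $\varphi$
tend to zero, we see that all minors of the kernel $f(x-y)$ are
nonnegative.

By Schoenberg (1951), a density with this property that vanishes on
the negative axis has Laplace transform
$e^{-dp}\prod_j(1+p/\la_j)^{-1}$, where $d\ge0$, $\la_j>0$ and
$\sum_j1/\la_j<\infty$. Here $d=0$ because $f>0$ on $(0,\infty)$, and
the product is infinite because $f$ is smooth at the origin. \eop

\begin{Cor}\label{Cor:Exists}
If the failure rate vanishes to infinite order at the origin and the
expansion exists, then it converges to the mean residual life at every
positive age, and consecutive partial sums enclose the limit.
\end{Cor}

No growth condition at infinity is assumed here, not even that the
mean is finite. The Gompertz example shows that the condition at the
origin cannot simply be dropped. Theorem~\ref{Thm:Converse} also marks
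a limit of the method. The lognormal and inverse Gaussian
distributions satisfy the condition at the origin but are not P\'olya
lifetimes, so for each of them some $\rho_n$ or $\sigma_n$ vanishes at
some age. We make no claim about convergence for these distributions.

\section{A Uniform Error Bound}\label{sect:Uniform}

The $o(1)$ term in Theorem~\ref{Thm:Main} depends on the distribution.
Beyond the mean life, there is a bound that holds for every $n$ and
involves only two moments.

\begin{Thm}\label{Thm:Uniform}
Let $X$ be a P\'olya lifetime with mean $\mu$ and standard deviation
$\tau$. Then for all $t\ge\mu$ and $n\ge1$,
\[
   \barF(t)\,|m(t)-m_n(t)|\le\tau\exp\Big\{-\frac{t-\mu}2
   \max\Big(\frac n\mu,\frac{\sqrt n}\tau\Big)\Big\}.
\]
\end{Thm}

The identities~(\ref{string}) below are analogues of Freud's equations
for orthogonal polynomials; compare Chen and Ismail (1997).

\medskip
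\noindent{\bf Proof.} Fix $t\ge\mu$, and evaluate all functions at $t$
unless another argument is shown. Put $b_n=\rho_n-\sigma_n$,
$a_n=\sigma_{n-1}\rho_n$ and $h_n=B_{n+1}/B_n$. For a polynomial $W$,
let $\mathcal L(W)=W(D)f(t)$. By Lemma~\ref{Lem:Poly}, the $Q_n$ are
orthogonal with respect to $\mathcal L$, and
$\mathcal L(Q_n^2)=(-1)^nh_n$. By~(\ref{PQ}), with $a_0=0$,
\begin{equation}
   Q_{n+1}=(z+b_n)Q_n+a_nQ_{n-1}.
\label{three}
\end{equation}

Let $f_j^+$ be the density obtained by adding to $X$ an independent
stage of rate $\la_j$, and $f_j^-$ the density obtained by removing
the $j$th stage. Put $\mathcal L_j(W)=\la_j^{-1}W(D)f_j^+(t)$, so that
$\mathcal L_j((z+\la_j)W)=\mathcal L(W)$. Differentiating the Laplace
transform of $f$ gives $xf(x)=\sum_jf_j^+(x)/\la_j$. This series may
be differentiated termwise, since
$\sup|D^kf_j^+|\le\sup|D^kf|$. Hence
\begin{equation}
   t\mathcal L(W)+\mathcal L(W')=\sum_j\mathcal L_j(W).
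\label{stein}
\end{equation}

Suppressing the index $j$, write $p_n=(-1)^nQ_n(-\la_j)$ and
$q_n=\mathcal L_j(Q_n)$. The determinant formula for orthogonal
polynomials gives $p_n=\la_j^nH_n[f_j^-]/B_n$, while
\[
   q_n=\int_0^te^{-\la_j(t-x)}Q_n(D)f(x)\,dx.
\]
Both numbers are positive by Lemma~\ref{Lem:Key}. Division by
$z+\la_j$ shows that $\mathcal L_j(WQ_n)=W(-\la_j)q_n$ if
$\deg W\le n$, and that $(-1)^nh_n$ must be added on the right if $W$
is monic of degree $n+1$. Evaluating $\mathcal L_j(Q_nQ_{n+1})$ in
both ways, we find
\begin{equation}
   p_nq_{n+1}+p_{n+1}q_n=h_n.
\label{wron}
\end{equation}
Taking $W=Q_n^2$ $(n\ge0)$ and $W=Q_{n-1}Q_n$ $(n\ge1)$
in~(\ref{stein}) gives
\begin{equation}
   t=\sum_j\frac{p_nq_n}{h_n},\qquad
   n=\sum_j\xi_j,\quad\mbox{where}\quad
   \xi_j=\frac{p_{n-1}q_n}{h_{n-1}}.
\label{string}
\end{equation}
By~(\ref{wron}), $0<\xi_j<1$. From~(\ref{three}) we have
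$p_{n+1}=(\la_j-b_n)p_n+a_np_{n-1}$ and, for $n\ge1$,
$q_{n+1}=(b_n-\la_j)q_n+a_nq_{n-1}$. Positivity then yields
\begin{equation}
   p_{n+1}\ge(\la_j-b_n)p_n\quad(n\ge0),\qquad
   (\la_j-b_n)q_n\le a_nq_{n-1}\quad(n\ge1).
\label{ineq}
\end{equation}

If $b_n\le0$, then $h_n>p_{n+1}q_n\ge\la_jp_nq_n$ for every $j$,
and~(\ref{string}) gives $t<\mu$. Hence $\sigma_n<\rho_n$ on
$[\mu,\infty)$ for every $n$. It follows that $w_n\le\barF$ there, and
so
\begin{equation}
   \delta_n(\mu)=\int_\mu^\infty(w_n+w_{n+1})\,dx
   \le2G(\mu)=E|X-\mu|\le\tau.
\label{start}
\end{equation}

Now let $n\ge1$ and $K=\rho_{n-1}+\sigma_{n-1}+\rho_n+\sigma_n$. Then
$b_{n-1}$ and $b_n$ are positive, their sum is at most $K$, and
$a_n\le K^2/4$. If $K<\la_j$, then (\ref{wron}) and~(\ref{ineq}) give
\[
   \frac{\xi_j}{1-\xi_j}=\frac{p_{n-1}q_n}{p_nq_{n-1}}
   \le\frac{a_n}{(\la_j-b_{n-1})(\la_j-b_n)}
   \le\frac{K^2}{4\la_j(\la_j-K)},
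\]
whence $\xi_j\le K^2/(2\la_j-K)^2\le K^2/\la_j^2$. In all cases,
therefore, $\xi_j\le\min(1,K^2/\la_j^2)\le K/\la_j$. Summing over $j$,
we get $n\le K\mu$ and $n\le K^2\tau^2$. Thus
$K\ge\max(n/\mu,\sqrt n/\tau)$ throughout $[\mu,\infty)$.

Finally, Theorem~\ref{Thm:Enclose} gives
$\barF|m-m_n|\le\min(\delta_{n-1},\delta_n)\le
(\delta_{n-1}\delta_n)^{1/2}$. By~(\ref{delta}), the last function has
logarithmic derivative $-K/2$, and by~(\ref{start}) it is at most
$\tau$ at $\mu$. Integration from $\mu$ to $t$ completes the proof.
\eop

\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}

\item Arms, R. J. and Edrei, A. (1970). The Pad\'e tables and
continued fractions generated by totally positive sequences, {\em
Mathematical Essays Dedicated to A. J. Macintyre}, 1--21, Ohio
University Press.

\item Belton, A., Guillot, D., Khare, A. and Putinar, M. (2022).
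Hirschman--Widder densities, arXiv:2101.02129.

\item Bradley, D. M. and Gupta, R. C. (2003). Limiting behaviour of
the mean residual life, {\em Ann. Inst. Statist. Math.}, {\bf 55},
217--226.

\item Brezinski, C. (1971). Convergence d'une forme confluente de
l'$\e$-algorithme, {\em C. R. Acad. Sci. Paris S\'er. A}, {\bf 273},
582--585.

\item Calabria, R. and Pulcini, G. (1987). On the asymptotic behaviour
of the mean residual life function, {\em Reliability Engineering},
{\bf 19}, 165--170.

\item Chaubey, Y. P. and Sen, P. K. (1999). On smooth estimation of
mean residual life, {\em J. Statist. Plann. Inference}, {\bf 75},
223--236.

\item Chen, Y. and Ismail, M. E. H. (1997). Ladder operators and
differential equations for orthogonal polynomials, {\em J. Phys. A},
{\bf 30}, 7817--7829.

\item Goldstein, J. R. and Wachter, K. W. (2026). Can AI do formal
demography? Why vaccinating the oldest saves both the most lives and
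the most years of life, arXiv:2611.03500.

\item Gray, H. L., Atchison, T. A. and McWilliams, G. V. (1971).
Higher order $G$-transformations, {\em SIAM J. Numer. Anal.}, {\bf 8},
365--381.

\item Gray, H. L. and Wang, S. (1991). A general method for
approximating tail probabilities, {\em J. Amer. Statist. Assoc.},
{\bf 86}, 159--166.

\item Gupta, R. C. and Bradley, D. M. (2003). Representing the mean
residual life in terms of the failure rate, {\em Math. Comput.
Modelling}, {\bf 37}, 1271--1280.

\item Harish-Chandra (1957). Differential operators on a semisimple
Lie algebra, {\em Amer. J. Math.}, {\bf 79}, 87--120.

\item Itzykson, C. and Zuber, J.-B. (1980). The planar approximation
II, {\em J. Math. Phys.}, {\bf 21}, 411--421.

\item Kac, M. and van Moerbeke, P. (1975). On an explicitly soluble
system of nonlinear differential equations related to certain Toda
lattices, {\em Adv. Math.}, {\bf 16}, 160--169.

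\item Karlin, S. (1968). {\em Total Positivity}, Vol.~I, Stanford
University Press.

\item Kent, J. T. (1980). Eigenvalue expansions for diffusion hitting
times, {\em Z. Wahrsch. Verw. Gebiete}, {\bf 52}, 309--319.

\item Olshanski, G. and Vershik, A. (1996). Ergodic unitarily
invariant measures on the space of infinite Hermitian matrices, {\em
Amer. Math. Soc. Transl. Ser.~2}, {\bf 175}, 137--175.

\item P\'olya, G. (1922). On the mean-value theorem corresponding to a
given linear homogeneous differential equation, {\em Trans. Amer.
Math. Soc.}, {\bf 24}, 312--324.

\item Rutishauser, H. (1954). Ein infinitesimales Analogon zum
Quotienten-Differenzen-Algorithmus, {\em Arch. Math.}, {\bf 5},
132--137.

\item Schoenberg, I. J. (1951). On P\'olya frequency functions I. The
totally positive functions and their Laplace transforms, {\em J.
Analyse Math.}, {\bf 1}, 331--374.

\item Shaked, M. and Shanthikumar, J. G. (2007). {\em Stochastic
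Orders}, Springer, New York.

\item Wynn, P. (1960). Confluent forms of certain non-linear
algorithms, {\em Arch. Math.}, {\bf 11}, 223--236.

\end{list}
}

\end{document}
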